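\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\title{Beating one half in the unconstrained\\secretary problem for cut functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The vertices of an undirected graph with non-negative edge weights arrive in random order, and each must be placed on one side of a cut when it arrives.
This is the unconstrained submodular secretary problem for cut functions, and tossing a fair coin for each vertex is $1/2$-competitive.
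We give a polynomial-time algorithm with competitive ratio $1/2+2\cdot10^{-5}$.
The ratio stays above $1/2$ for sums of non-negative symmetric submodular functions of bounded arity.
These results come from a general one: for every quadratic form with zero diagonal and coefficients of arbitrary signs, an online algorithm with unlimited computation assigns $\pm1$ to the variables in random order and obtains a constant fraction of the maximum in expectation.
In adversarial order, no ratio above $1/2$ is possible for cuts.
\end{abstract}

\section{Introduction}
A secretary problem presents $n$ candidates in uniformly random order, and each candidate has to be hired or dismissed before the next one is seen.
In the \textit{submodular secretary problem} of Bateni, Hajiaghayi, and Zadimoghaddam~\cite{BHZ13} and Gupta et al.~\cite{GRST10}, up to $k$ members of a set $V$ may be hired, and the hired set $S$ is worth $f(S)$.
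The function $f\colon2^V\to\R_{\ge0}$ is submodular, meaning that $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$, and it can be evaluated only on candidates who have arrived.
An algorithm is \textit{$\rho$-competitive} if $\E[f(S)]\ge\rho\cdot\OPT$ on every instance, where $\OPT$ is the largest value of a feasible set.
We call the problem \textit{unconstrained} when $k=n$.

If $f$ is not monotone, one hire can destroy the value of others, so even the unconstrained problem is difficult.
Fujii~\cite{Fujii19} dealt with this by using the arrival order as a source of random sampling: the order prevents any one candidate from being hired with high probability.
This raises the question of how much more the order provides than the algorithm's own coins.

The question has a sharp form for the standard example of a non-monotone submodular function, the \textit{cut function}
\[
	f(S)=\sum_{u\in S,\ v\notin S}w_{uv}
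\]
of an undirected graph with weights $w_{uv}\ge0$.
Fair coins cut half of the total edge weight $W$ in any order.
In adversarial order no algorithm has a better ratio (Proposition~\ref{prop:adversarial}).
Any ratio above $1/2$ must therefore come from the random order.

It is convenient to subtract what the coins achieve.
Write $x_v=1$ for $v\in S$ and $x_v=-1$ otherwise, and put $M_{uv}=-w_{uv}/2$.
Then
\begin{equation}\label{eq:cut}
	f(S)=\frac W2+Q(x),\qquad\text{where}\quad Q(x)=\frac12x^\top Mx .
\end{equation}
In the \textit{quadratic secretary problem}, $M$ is an arbitrary real symmetric matrix with zero diagonal.
An arriving element $v$ reveals $M_{uv}$ for all earlier $u$ and must receive a sign $x_v$ at once.
The aim is to maximize $\E[Q(x)]$, and the benchmark is $\Gamma=\max_{x\in\{\pm1\}^V}Q(x)$.
Here the objective can be negative, and fair coins earn zero.

\subsection{Related work}
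For general non-negative submodular functions and every $k$, Fujii~\cite{Fujii19} obtained the ratio $0.107$, and Abdi et al.~\cite{ABHKM26} raised it to $0.32337$.
The latter paper also shows that no algorithm exceeds $0.497053$, even without a constraint and with unlimited computation.
Its simpler upper bound of $1/2$ uses a two-element instance that is a \textit{directed} cut function.
Thus some restriction on the objective is needed to pass $1/2$.

A set function is \textit{symmetric} if $f(S)=f(V\setminus S)$ for all $S$.
Feige, Mirrokni, and Vondr\'ak~\cite{FMV11} proved that a uniformly random set is a $1/2$-approximation for symmetric submodular functions, and that any better constant requires exponentially many queries, even offline.
Rubinstein and Zhao~\cite{RZ22} exceed $1/2$ for symmetric functions in random-order streams, where decisions may be postponed until the end.

For cuts, Mathieu and Schudy~\cite{MS08} showed that trying all partitions of a sample, and extending each greedily in random order, gives an offline approximation scheme for dense graphs.
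They asked whether the greedy algorithm in random order beats $1/2$ on all graphs.
Costello, Shapira, and Tetali~\cite{CST11} proved that it does not.
Offline, Goemans and Williamson~\cite{GW95} achieve $0.878$ in polynomial time.
The advantage over a random assignment was studied as an objective by H{\aa}stad and Venkatesh~\cite{HV04}, and Charikar and Wirth~\cite{CW04} gave a polynomial-time $\Omega(1/\log n)$-approximation of $\Gamma$.
Rudelson and Vershynin~\cite{RV07} used symmetrization and comparison inequalities to bound the cut norm of a random submatrix, with an error governed by the Euclidean lengths of the rows and columns.

\subsection{Our results}
We show that the quadratic secretary problem has a constant competitive ratio when computation is unlimited.
More precisely, every offline $\alpha$-approximation of $\Gamma$ yields an online algorithm with ratio $\alpha^2/11682$ that calls it at most once and otherwise runs in polynomial time (Theorem~\ref{thm:quadratic}).
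No assumption is made on the density of $M$, or on the signs or sizes of its entries.

For unconstrained cut functions, the same algorithm has ratio $1/2+2\cdot10^{-5}$ in polynomial time (Theorem~\ref{thm:cut}).
To our knowledge, this is the first online ratio above $1/2$ that holds for all graphs.
A smaller margin remains under a cardinality constraint $k\ge(1/2+\beta)n$, for fixed $\beta>0$ and large $n$ (Corollary~\ref{cor:cardinality}).
Without a constraint, a margin depending only on $r$ holds for sums of non-negative symmetric submodular functions of at most $r$ elements each (Theorem~\ref{thm:arity}).
We have not optimized the constants.
Our results do not improve the known ratios for small $k$ or for general submodular functions.

The algorithm chooses at random between two subroutines.
The first solves the problem on a sample and gradually replaces the sample by new elements.
It fails only if the solution overfits the sample.
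The second assigns random signs to the early elements and lets the later ones respond to them.
The main point is that one quantity is both an upper bound on the overfitting and, up to constants and a small error, a lower bound on the profit from responding to random signs.
The sum of the Euclidean lengths of the rows cannot play this role.
If all off-diagonal entries are $-1$, that sum has order $n^{3/2}$, whereas no algorithm earns more than $\Gamma\le n/2$.
We use a Rademacher average that has the objective itself as an offset.

\section{Preliminaries}
Fix a symmetric matrix $M\in\R^{V\times V}$ with zero diagonal, and let $Q(z)=\frac12z^\top Mz$ for $z\in\R^V$.
For $T\subseteq V$, let $z_T$ agree with $z$ on $T$ and vanish elsewhere, and let $\|z\|_T=\sum_{v\in T}|z_v|$.
We set $\sgn(0)=1$.
Since the diagonal is zero, changing $z_v$ from $0$ to $a$ increases $Q(z)$ by $a(Mz)_v$.
In particular, $Q$ is affine in each coordinate, so
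\[
	\Gamma(T):=\max_{z\in\{\pm1\}^V}Q(z_T)=\max_{z\in[-1,1]^V}Q(z_T)\ge0 .
\]

Our algorithms give each element an irrevocable \textit{label} $x_v\in[-1,1]$ on arrival.
The element is then hired, that is, given the sign $+1$, with probability $(1+x_v)/2$.
These rounding coins are independent and do not affect later labels.
The expected value of the signs therefore equals $\E[Q(x)]$, and we analyze only the labels.

We use the continuous-time model of Feldman, Naor, and Schwartz~\cite{FNS11}.
The algorithm knows $n$, draws $n$ uniform numbers from $[0,1]$, and attaches the $i$th smallest to the $i$th arrival.
The resulting times $t_v$ are independent and uniform.
Put
\[
	A=\{v:t_v\le1/3\},\qquad B=\{v:1/3<t_v\le2/3\},\qquad C=\{v:t_v>2/3\},\qquad U_t=\{v:t_v>t\}.
\]
Let $\bar\Gamma=\E[\Gamma(A)]=\E[\Gamma(C)]$.
Each pair of elements lies in $A$ with probability $1/9$, so restricting an optimal sign vector to $A$ gives
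\begin{equation}\label{eq:sample}
	\bar\Gamma\ge\Gamma/9 .
\end{equation}

A \textit{trajectory} on $[t_0,t_1]$ is a right-continuous random function $z(t)\in[-1,1]^V$ that is continuous except for jumps at arrival times.
We require $z(t)$ to be determined by the algorithm's coins and by the identities and times of the arrivals up to $t$.

\begin{lemma}\label{lem:arrival}
	For every trajectory and every $t\in[t_0,t_1]$,
	\[
		\E\Bigg[\sum_{v:\,t_0<t_v\le t}\big|(Mz(t_v-))_v\big|\Bigg]
		=\int_{t_0}^t\frac{\E\big[\|Mz(s)\|_{U_s}\big]}{1-s}\dd s .
	\]
\end{lemma}

\begin{proof}
	Fix $v$, and condition on the coins and on all times other than $t_v$.
	On the event $t_v>s$, the vector $z(s)$ has a value $z^v(s)$ that does not depend on $t_v$.
	Since $t_v$ is uniform and $\Pr(t_v>s)=1-s$, the contribution of $v$ to either side is $\int_{t_0}^t|(Mz^v(s))_v|\dd s$.
\end{proof}

Throughout, $\xi$ is a uniformly random vector in $\{\pm1\}^V$, independent of the arrival times.
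The next lemma is a standard form of the contraction principle~\cite{LT91}.

\begin{lemma}\label{lem:contraction}
	If $a_v$ $(v\in V)$ and $b$ are bounded real functions on a non-empty set, then
	\[
		\E\sup_z\Big\{\sum_v\xi_v|a_v(z)|+b(z)\Big\}\le\E\sup_z\Big\{\sum_v\xi_va_v(z)+b(z)\Big\}.
	\]
\end{lemma}

\begin{proof}
	We remove the absolute values one at a time.
	Fix all signs except $\xi_v$, and let $h(z)$ be the sum of the other terms, including $b(z)$.
	The average over $\xi_v$ is
	\[
		\frac12\sup_{z,z'}\big\{|a_v(z)|-|a_v(z')|+h(z)+h(z')\big\}
		\le\frac12\sup_{z,z'}\big\{|a_v(z)-a_v(z')|+h(z)+h(z')\big\}.
	\]
	We may exchange $z$ and $z'$, so the last absolute value can be dropped.
	What remains is the average of $\sup_z\{\xi_va_v(z)+h(z)\}$ over $\xi_v$.
\end{proof}

For $\kappa>0$, define
\begin{equation}\label{eq:R}
	R(\kappa)=\E\max_{z\in[-1,1]^V}\big\{\xi^\top Mz+\kappa Q(z)\big\}.
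\end{equation}
The choice $z=0$ shows that $R(\kappa)\ge0$.
This quantity appears only in the analysis.

\section{The two subroutines}
The first subroutine uses an offline \textit{solver}, which may be randomized.
Given the submatrix on $A$, the solver returns signs $y\in\{\pm1\}^A$, which we extend by zeros.
It is too late to use these signs on $A$, so they serve as a guide whose weight falls from one to zero.
The idea of letting real decisions replace a hypothetical solution comes from the fictitious cuts of Mathieu and Schudy~\cite{MS08}.

\begin{algorithm}[ht]
	\caption{Replacing a solution of the sample}\label{alg:replace}
	\begin{algorithmic}[1]
		\STATE Set $x\gets0$. Give label $0$ to every element of $A$.
		\STATE At time $1/3$, run the solver on $A$ to obtain $y$.
		\FOR{each $v\in B$, on arrival}
			\STATE Let $z=(2-3t_v)y+x$, and give $v$ the label $x_v\gets\sgn((Mz)_v)$.
		\ENDFOR
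		\STATE Give label $0$ to every element of $C$.
	\end{algorithmic}
\end{algorithm}

The vector $z$ is supported on elements that have arrived, so $(Mz)_v$ is available when it is needed.

\begin{lemma}\label{lem:replace}
	Let $G_1$ be the expected value of $Q$ on the labels of Algorithm~\ref{alg:replace}.
	For every $\kappa>0$,
	\[
		\e^{-\kappa}G_1\ge\E[Q(y)]-R(\kappa).
	\]
\end{lemma}

\begin{proof}
	For $t\in[1/3,2/3]$, let $x(t)$ be the current value of $x$, and put
	\[
		z(t)=(2-3t)y+x(t),\qquad \varphi(t)=\E[Q(z(t))].
	\]
	The vectors $y$ and $x(t)$ have disjoint supports, so $z$ is a trajectory.
	We have $\varphi(1/3)=\E[Q(y)]$ and $\varphi(2/3)=G_1$.

	When $v$ arrives, $Q(z)$ increases by $|(Mz(t_v-))_v|$.
	Between arrivals, its derivative is $-3y^\top Mz\ge-3\|Mz\|_A$.
	By Lemma~\ref{lem:arrival}, $\varphi$ is absolutely continuous, and for almost every $t$,
	\[
		\varphi'(t)\ge\frac{\E[\|Mz(t)\|_{U_t}]}{1-t}-3\,\E[\|Mz(t)\|_A].
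	\]
	Given the history up to $t$, each element of $U_t$ belongs to $C$ with probability $1/(3(1-t))$.
	The first term is therefore $3\,\E[\|Mz(t)\|_C]$.
	Let $\eta_v$ be $1$, $0$, or $-1$ according as $v$ lies in $A$, $B$, or $C$.
	Then
	\begin{equation}\label{eq:drift}
		\varphi'(t)\ge-3\,\E\Big[\sum_v\eta_v\big|(Mz(t))_v\big|\Big].
	\end{equation}

	The vector $z(t)$ depends on $\eta$, so we pass to a maximum over all $z\in[-1,1]^V$:
	\begin{align*}
		\E\Big[\sum_v\eta_v\big|(Mz(t))_v\big|\Big]+\kappa\varphi(t)
		&\le\E\max_z\Big\{\sum_v\eta_v|(Mz)_v|+\kappa Q(z)\Big\}\\
		&\le\E\max_z\big\{\eta^\top Mz+\kappa Q(z)\big\}\\
		&\le R(\kappa).
	\end{align*}
	For the second inequality, condition on $B$.
	The coordinates of $\eta$ outside $B$ are then independent uniform signs, and Lemma~\ref{lem:contraction} applies.
	For the third, note that $\eta+\xi_B$ is a uniform sign vector whose conditional mean given $\eta$ is $\eta$.
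	The maximum is a convex function of $\eta$, so Jensen's inequality applies.

	Together with \eqref{eq:drift}, this gives $\varphi'\ge3\kappa\varphi-3R(\kappa)$.
	As $R(\kappa)\ge0$, the derivative of $\e^{-\kappa(3t-1)}\varphi(t)$ is at least $-3R(\kappa)$ almost everywhere.
	Integrating over $[1/3,2/3]$ proves the lemma.
\end{proof}

The second subroutine earns a profit when $R(\kappa)$ is large.
Fixing some variables at random and choosing others in response is a familiar offline technique; see~\cite{HV04}.
The difficulty is that interactions among the responses may cancel their profit.
We compute small responses greedily, but play only half of each.
This halves their interaction with the random signs and divides their interaction with each other by four.
We also stop at a random time.

\begin{algorithm}[ht]
	\caption{Responding to random signs, with parameter $\varepsilon\in(0,1]$}\label{alg:respond}
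	\begin{algorithmic}[1]
		\STATE Draw $\tau$ uniformly from $[2/3,1]$.
		\STATE Give each $v\in A\cup B$ the random label $\xi_v$. Set $s\gets\xi_{A\cup B}$ and $p\gets0$.
		\FOR{each $v\in C$, on arrival}
			\STATE Set $p_v\gets\varepsilon\sgn\big((M(s+p))_v\big)$.
			\STATE Give $v$ the label $p_v/2$ if $t_v\le\tau$, and the label $0$ otherwise.
		\ENDFOR
	\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:respond}
	Let $G_2$ be the expected value of $Q$ on the labels of Algorithm~\ref{alg:respond}.
	Then
	\[
		\frac{36}{\varepsilon}\,G_2\ge R(\varepsilon/3)-9\varepsilon\bar\Gamma .
	\]
\end{lemma}

\begin{proof}
	For $t\in[2/3,1]$, let $p(t)$ be the current value of $p$, which does not depend on $\tau$.
	Put
	\[
		\psi(t)=\E[Q(s+p(t))],\qquad\chi(t)=\E[Q(p(t))].
	\]
	The diagonal of $M$ is zero, so $\psi(2/3)=\E[Q(s)]=0$.
	An arrival $v$ increases $Q(s+p)$ by $\varepsilon|(M(s+p(t_v-)))_v|$.
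	Hence $\psi\ge0$, and by Lemma~\ref{lem:arrival}, $\psi$ is absolutely continuous with
	\begin{equation}\label{eq:psi}
		(1-t)\psi'(t)=\varepsilon\,\E\big[\|M(s+p(t))\|_{U_t}\big]
	\end{equation}
	for almost every $t$.

	If $\tau=t$, the label vector is $s+p(t)/2$.
	Since $\E[s^\top Mp(t)]=\psi(t)-\chi(t)$, its expected value is
	\[
		\frac{\psi(t)-\chi(t)}2+\frac{\chi(t)}4=\frac{\psi(t)}2-\frac{\chi(t)}4\ge\frac{\psi(t)-\chi(t)}4 .
	\]
	We average over $\tau$ and integrate by parts, using $\psi(2/3)=0$:
	\begin{equation}\label{eq:stop}
		4G_2\ge3\int_{2/3}^1\big(\psi(t)-\chi(t)\big)\dd t=3\int_{2/3}^1\big((1-t)\psi'(t)-\chi(t)\big)\dd t .
	\end{equation}

	To bound the integrand, let $z^*$ attain the maximum in \eqref{eq:R} for $\kappa=\varepsilon/3$.
	We choose $z^*$ as a function of the full vector $\xi$, including the coordinates that the algorithm does not use.
	Thus $(\xi,z^*)$ is independent of the arrival times.
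	With $a=\E[\xi^\top Mz^*]$ and $b=\E[Q(z^*)]$, we have $R(\varepsilon/3)=a+\varepsilon b/3$.

	Fix $t$, and write $q=z^*_{U_t}$ and $p=p(t)$.
	Distinct elements have independent arrival times, so
	\begin{equation}\label{eq:pairs}
		\E[q^\top Ms]=\tfrac23(1-t)\,a,\qquad \E[Q(q)]=(1-t)^2\,b .
	\end{equation}
	The vectors $q$ and $p/\varepsilon$ have entries in $[-1,1]$ and disjoint supports inside $C$.
	Therefore $Q(q-p/\varepsilon)\le\Gamma(C)$.
	Expanding and multiplying by $\varepsilon^2$, we get
	\begin{equation}\label{eq:cross}
		\varepsilon\,q^\top Mp\ge\varepsilon^2Q(q)+Q(p)-\varepsilon^2\Gamma(C).
	\end{equation}
	Moreover, $\|M(s+p)\|_{U_t}\ge q^\top Ms+q^\top Mp$.
	Substituting this into \eqref{eq:psi} and using \eqref{eq:pairs} and \eqref{eq:cross} gives
	\[
		(1-t)\psi'(t)-\chi(t)\ge\tfrac23\varepsilon(1-t)\,a+\varepsilon^2(1-t)^2\,b-\varepsilon^2\bar\Gamma .
	\]
	The averages of $1-t$ and $(1-t)^2$ over $[2/3,1]$ are $1/6$ and $1/27$.
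	Hence \eqref{eq:stop} yields
	\[
		4G_2\ge\frac{\varepsilon a}9+\frac{\varepsilon^2b}{27}-\varepsilon^2\bar\Gamma
		=\frac\varepsilon9\big(R(\varepsilon/3)-9\varepsilon\bar\Gamma\big).\qedhere
	\]
\end{proof}

\section{Algorithm and analysis}
The full algorithm mixes the subroutines in the proportion that cancels $R(\varepsilon/3)$.

\begin{algorithm}[ht]
	\caption{The combined algorithm, with a solver and a parameter $\varepsilon\in(0,1]$}\label{alg:main}
	\begin{algorithmic}[1]
		\STATE Let $Z=\e^{-\varepsilon/3}+36/\varepsilon$.
		\STATE With probability $\e^{-\varepsilon/3}/Z$, run Algorithm~\ref{alg:replace}. Otherwise, run Algorithm~\ref{alg:respond}.
	\end{algorithmic}
\end{algorithm}

Let $G$ be the expected value of $Q$ under Algorithm~\ref{alg:main}.
Adding Lemma~\ref{lem:replace}, with $\kappa=\varepsilon/3$, to Lemma~\ref{lem:respond} gives
\begin{equation}\label{eq:main}
	G=\frac{\e^{-\varepsilon/3}G_1+(36/\varepsilon)G_2}{Z}\ge\frac{\E[Q(y)]-9\varepsilon\bar\Gamma}{Z}.
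\end{equation}

\begin{theorem}\label{thm:quadratic}
	Let $M$ be a real symmetric matrix with zero diagonal, and let $\alpha\in(0,1]$.
	Suppose that, on every $T\subseteq V$, the solver returns signs of expected value at least $\alpha\Gamma(T)$.
	Then Algorithm~\ref{alg:main} with $\varepsilon=\alpha/18$ satisfies
	\[
		G\ge\frac{\alpha^2}{11682}\,\Gamma .
	\]
	In particular, with exhaustive search as the solver, it is $1/11682$-competitive for the quadratic secretary problem.
\end{theorem}

\begin{proof}
	We have $\E[Q(y)]\ge\alpha\bar\Gamma$, so the last numerator in \eqref{eq:main} is at least $\alpha\bar\Gamma/2$.
	Also $Z\le1+648/\alpha\le649/\alpha$.
	Thus $G\ge\alpha^2\bar\Gamma/1298$, and \eqref{eq:sample} completes the proof.
\end{proof}

The solver of~\cite{CW04} makes this a polynomial-time algorithm with ratio $\Omega(1/\log^2n)$.
For cuts, polynomial time suffices for a constant improvement over $1/2$.
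Let $\delta=2\cdot10^{-5}$.

\begin{theorem}\label{thm:cut}
	There is a polynomial-time $(1/2+\delta)$-competitive algorithm for the unconstrained secretary problem whose objective is the cut function of an undirected graph with non-negative weights.
	It uses only $n$ and the weights of edges between vertices that have arrived.
\end{theorem}

\begin{proof}
	The value oracle supplies these weights, since $2w_{uv}=f(\{u\})+f(\{v\})-f(\{u,v\})$.
	Run Algorithm~\ref{alg:main} with $M=-w/2$ and $\varepsilon=1/18$, so that $648<Z<649$.
	As the solver, apply the algorithm of Goemans and Williamson~\cite{GW95} to the subgraph induced by $A$.
	On any graph with non-negative weights, it finds in polynomial time a cut of expected weight at least $0.878$ times the maximum.

	Let $W_A$ be the total edge weight inside $A$.
	By \eqref{eq:cut}, applied to the induced subgraph,
	\[
		\E[Q(y)\mid A]\ge0.878\Big(\frac{W_A}2+\Gamma(A)\Big)-\frac{W_A}2=0.878\,\Gamma(A)-0.061\,W_A .
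	\]
	Since $\E[W_A]=W/9$, it follows from \eqref{eq:main} and \eqref{eq:sample} that
	\[
		\E[f(S)]=\frac W2+G\ge\frac W2+\frac{0.378\,\Gamma-0.061\,W}{9Z}.
	\]
	We compare the right-hand side with $(1/2+\delta)\OPT=(1/2+\delta)(W/2+\Gamma)$.
	Both are affine in $\Gamma$, and $0\le\Gamma\le W/2$, so it suffices to check the endpoints.
	At $\Gamma=0$, the right-hand side is at least $0.49W\ge(1/2+\delta)W/2$.
	At $\Gamma=W/2$, it is at least $(1/2+0.128/5841)W\ge(1/2+\delta)W$.
\end{proof}

\begin{corollary}\label{cor:cardinality}
	Let $0<\beta\le1/2$.
	For the same objectives under a cardinality constraint $k\ge(1/2+\beta)n$, there is a polynomial-time algorithm with competitive ratio at least $1/2+\beta^2\delta-\e^{-\beta^2n/2}$.
\end{corollary}

\begin{proof}
	One side of a maximum cut has at most $n/2$ vertices, so the constraint does not change $\OPT$.
	Run the algorithm of Theorem~\ref{thm:cut}, but multiply each label by $\beta$ just before rounding.
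	If the constraint is ignored, the expected cut weight is
	\[
		\frac W2+\beta^2G=(1-\beta^2)\frac W2+\beta^2\Big(\frac W2+G\Big)\ge\Big(\frac12+\beta^2\delta\Big)\OPT .
	\]
	Given the labels, the elements are hired independently, each with probability at most $(1+\beta)/2$.
	By Hoeffding's inequality, more than $k$ are hired with probability at most $\e^{-\beta^2n/2}$.
	Stopping after $k$ hires changes the outcome only on this event, and then by at most $\OPT$.
\end{proof}

We next extend Theorem~\ref{thm:cut} beyond graphs.
For a submodular function $g$, let $g^\circ$ be the cut function on the same ground set with weights
\[
	w_{uv}=\tfrac12\big(g(\{u\})+g(\{v\})-g(\{u,v\})-g(\emptyset)\big)\ge0 .
\]
The map $g\mapsto g^\circ$ is linear.
For a set $P$, let $\sigma_P(g)=\E[g(X)]-g(P)/2$, where $X$ is a uniformly random subset of the ground set.
The following lemma says that a symmetric function of few elements is close to a cut function whenever fair coins do badly on it.
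Its first assertion is due to~\cite{FMV11}.

\begin{lemma}\label{lem:local}
	For every $r$ there is a constant $K_r\ge0$ with the following property.
	Let $g$ be symmetric and submodular on a set $D$ of at most $r$ elements, with $g(\emptyset)=0$.
	Then for all $P,S\subseteq D$,
	\[
		\sigma_P(g)\ge0\qquad\text{and}\qquad|g(S)-g^\circ(S)|\le K_r\,\sigma_P(g).
	\]
\end{lemma}

\begin{proof}
	Let $H(a,b)$ be the expected value of $g$ on a random set that contains each element of $P$ with probability $a$ and each other element with probability $b$, independently.
	The derivative $\partial_a^2H$ is the sum, over ordered pairs of distinct $u,v\in P$, of an average of the second differences
	\begin{equation}\label{eq:second}
		g(T\cup\{u,v\})-g(T\cup\{u\})-g(T\cup\{v\})+g(T),\qquad T\subseteq D\setminus\{u,v\}.
	\end{equation}
	These are non-positive, so $H$ is concave in $a$, and likewise in $b$.
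	Consequently
	\[
		H(\tfrac12,\tfrac12)\ge\frac{H(0,\frac12)+H(1,\frac12)}2\ge\frac{g(\emptyset)+g(D\setminus P)+g(P)+g(D)}4=\frac{g(P)}2,
	\]
	which is the first assertion.

	Suppose that $\sigma_P(g)=0$.
	Then the concave function $H(\cdot,\frac12)$ meets its chord at the midpoint, so it is affine.
	At $(\frac12,\frac12)$ every $T$ has positive probability, so \eqref{eq:second} vanishes for all distinct $u,v\in P$ and all $T$.
	Exchanging the roles of $a$ and $b$ gives the same for $u,v\notin P$.
	Thus no monomial of the multilinear polynomial of $g$ contains two elements on the same side of $P$, and $g$ has degree at most two.
	Its quadratic coefficients are those of $g^\circ$, so $\ell=g-g^\circ$ is additive.
	It is also symmetric, whence $\ell(D)=\ell(\emptyset)=0$ and $\ell(S)=\ell(D\setminus S)=-\ell(S)$.
	Therefore $g=g^\circ$.

	The functions satisfying the hypotheses on $D$ form a polyhedral cone, which has finitely many generators.
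	For each generator $g$, either $\sigma_P(g)>0$ or $g=g^\circ$.
	So one constant gives the required inequality for all generators.
	The inequality extends to their non-negative combinations by linearity and the triangle inequality.
	Finally, there are only finitely many pairs $(D,P)$ up to renaming.
\end{proof}

\begin{theorem}\label{thm:arity}
	For every $r$ there are $\delta_r>0$ and a polynomial-time $(1/2+\delta_r)$-competitive algorithm for the unconstrained secretary problem with objectives of the form
	\[
		f(S)=\sum_jg_j(S\cap D_j),
	\]
	where $|D_j|\le r$ and each $g_j$ is non-negative, symmetric, and submodular on $D_j$.
	The algorithm needs only $n$ and the value oracle on arrived elements, and not the decomposition.
\end{theorem}

\begin{proof}
	Symmetry and submodularity give $2g_j(S)\ge g_j(\emptyset)+g_j(D_j)=2g_j(\emptyset)$.
	Subtracting $g_j(\emptyset)$ therefore keeps $g_j$ non-negative and does not change $f^\circ$, and restoring these constants can only improve the ratio.
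	So assume that $g_j(\emptyset)=0$ for all $j$.

	Let $O$ be an optimal set, and put $\sigma=\sigma_O(f)=\sum_j\sigma_{O\cap D_j}(g_j)$.
	Fair coins earn $\OPT/2+\sigma$.
	By Lemma~\ref{lem:local}, $|f(S)-f^\circ(S)|\le K_r\sigma$ for every $S$.
	The weights of $f^\circ$ between arrived elements can be computed from the oracle, so we can apply Theorem~\ref{thm:cut} to $f^\circ$.
	Its output $S$ satisfies
	\[
		\E[f(S)]\ge\Big(\frac12+\delta\Big)f^\circ(O)-K_r\sigma\ge\Big(\frac12+\delta\Big)\OPT-2K_r\sigma .
	\]
	Use this algorithm with probability $1/(1+2K_r)$, and fair coins otherwise.
	The terms containing $\sigma$ cancel, and the theorem holds with $\delta_r=\delta/(1+2K_r)$.
\end{proof}

Theorem~\ref{thm:arity} covers, for example, cut functions of hypergraphs with hyperedges of size at most $r$.
By the lower bound of~\cite{FMV11}, an algorithm with polynomially many queries cannot have a constant margin on all symmetric submodular functions.
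We do not know whether an online algorithm with unlimited queries can.

\section{Adversarial order}
For comparison, we prove that the random order is necessary in Theorem~\ref{thm:cut}.
The bound allows the full value oracle on arrived vertices, which also reveals their weighted degrees in the whole graph.

\begin{proposition}\label{prop:adversarial}
	Suppose that the graph and its arrival order are fixed in advance by an adversary.
	Then no randomized online algorithm has a competitive ratio above $1/2$ for unconstrained cut functions, even on weighted forests and with unlimited computation.
\end{proposition}

\begin{proof}
	Fix integers $L\ge2$ and $d\ge1$.
	The vertices form levels $V_1,\dots,V_L$ of sizes $n_i=(d\cdot L!)^{L-i}$, which arrive in this order.
	For $i<j$, the number $m_{ij}=n_i/((L-i)n_j)$ is an integer and is at least $d$.
	Independently for each $i<L$, assign a parent in a later level to every vertex of $V_i$.
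	The assignment is uniformly random subject to every vertex of $V_j$ having exactly $m_{ij}$ children in $V_i$, for all $j>i$.
	Join each vertex of $V_i$ to its parent by an edge of weight $(L-i)/n_i$.
	The total weight between any two levels is $1$.
	The graph is a forest, so $\OPT=W=L(L-1)/2$.

	Let $x$ be the sign vector chosen by the algorithm, and let $\mu_i$ be its average on $V_i$.
	Weighted degrees depend only on levels.
	Hence everything the oracle reveals up to the end of level $i$ is determined by the parent assignments of earlier levels.
	The signs on $V_i$ are therefore independent of the parent assignment of $V_i$.

	For $v\in V_j$ with $j>i$, let $c_{iv}$ be the average sign of the children of $v$ in $V_i$.
	This is the mean of a sample of size $m_{ij}$ drawn without replacement, so $\E|c_{iv}-\mu_i|\le1/\sqrt d$.
	It follows that
	\[
		\E\Big[\sum_{u\in V_i,\,v\in V_j}w_{uv}x_ux_v\Big]
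		=\E\Big[\frac1{n_j}\sum_{v\in V_j}x_vc_{iv}\Big]\ge\E[\mu_i\mu_j]-\frac1{\sqrt d}.
	\]
	Since $\sum_{i<j}\mu_i\mu_j\ge-\frac12\sum_i\mu_i^2\ge-L/2$, equation \eqref{eq:cut} gives
	\[
		\E[f(S)]\le\Big(\frac12+\frac1{2(L-1)}+\frac1{2\sqrt d}\Big)W .
	\]
	Some fixed choice of the parents satisfies the same bound.
	Letting $L$ and $d$ grow completes the proof.
\end{proof}

\end{document}
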